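# A Short Proof of the Mode Theorem for the κ-Lognormal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The κ-lognormal distribution is a deformation of the lognormal law whose density can have more than one peak. Hristopulos, Baxevani and Kaniadakis described the number and location of its modes through a polynomial of degree six. Their proof examines 27 sign combinations and leaves open whether three modes can occur. We give a shorter proof that also closes this gap. Solving the stationarity equation for the latent mean produces a function whose slope has the sign of an elementary, strictly convex function. By Rolle's theorem, the density has at most three stationary points and hence at most two modes. The same equation locates the modes and determines the exact region of bimodality.

**Index Terms:** κ-lognormal distribution, κ-logarithm, modes, bimodality, Rolle's theorem

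## I. INTRODUCTION

Positive, skewed data are commonly modeled as monotone transforms of Gaussian variables. The lognormal law is the best-known example. Replacing the logarithm by the κ-logarithm of Kaniadakis [2] leads to the κ-lognormal law, which has a lighter upper tail. Hristopulos, Baxevani and Kaniadakis [1] developed this model and applied it to forecasting and spatial interpolation. The same transformation is known in econometrics as Yang's dual power transformation [3]. The logarithm of a κ-lognormal variable follows the sinh-normal law [4] or its non-central version [5], although modes are not preserved by this change of variable.

The main structural result of [1] is its Theorem 1, which concerns the number and location of the modes. The proof in [1, Appendix A] is the only earlier one known to us. It uses a proposition on the κ-logarithm, three lemmas, a case analysis of the derivative, and Descartes' rule applied to a table of 27 sign combinations. It shows that a certain polynomial has one, three or five positive roots. The assertion that the density is either unimodal or bimodal requires excluding five roots. For this step, [1] reports a numerical search over $10^6$ parameter triplets.

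This paper proves the theorem, including that step, from a single formula for the logarithmic derivative of the density. We solve the stationarity equation for one parameter and count the turning points of the resulting function. This device is familiar from normal mixtures, where it appears as the Π-function of Ray and Lindsay [6, Sections 4–5]; see also the earlier work of Robertson and Fryer [7]. The new observation is that, in the variable $w=\tanh(\kappa\ln x)$, the turning points are the zeros of a strictly convex function. The polynomial, the identity for $b+c$ used below, and the sign comparison that locates the modes are due to [1]. All three are derived again here, and the proof assumes only one-variable calculus.

Section II fixes the notation. Section III states the theorem, compares it with the formulation in [1], and gives the region of bimodality. Section IV concludes, and the Appendices contain the proofs.

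## II. METHODOLOGICAL BACKGROUND

### A. Notation

1. The parameters satisfy $\mu\in\mathbb R$, $\sigma>0$ and $\kappa\ge0$. For $\sigma=0$ there is no probability density function (PDF).
2. A *mode* is a local maximum of the PDF on $(0,\infty)$. A *stationary point* is a zero of its derivative in that interval.
3. Zeros are counted with multiplicity unless they are called distinct.
4. For $\kappa>0$ and $x>0$ we write
$$
t\triangleq\kappa\ln x\in\mathbb R,\qquad z\triangleq e^t=x^\kappa\in(0,\infty),\qquad w\triangleq\tanh t\in(-1,1).
$$
These changes of variable are smooth and have positive derivatives, so they preserve the ordering and multiplicities of zeros.

### B. The κ-Lognormal Distribution

For $\kappa>0$, the κ-logarithm is the increasing bijection from $(0,\infty)$ to $\mathbb R$ given by
$$
\ln_\kappa(x)\triangleq\frac{x^\kappa-x^{-\kappa}}{2\kappa}=\frac{\sinh t}{\kappa}.
$$
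For $\kappa=0$ it is the natural logarithm.

**Definition 1 (κ-lognormal law [1]).** A positive random variable $X$ is κ-lognormal if $\ln_\kappa(X)$ is normal with mean $\mu$ and variance $\sigma^2$.

The median $\mu_{0.5}$ of $X$ therefore satisfies $\ln_\kappa(\mu_{0.5})=\mu$. For $\kappa>0$ the PDF is
$$
f_X(x)=\frac{\cosh t}{\sqrt{2\pi}\,\sigma x}\exp\left[-\frac{1}{2\sigma^2}\left(\frac{\sinh t}{\kappa}-\mu\right)^2\right]. \tag{1}
$$

## III. MODES OF THE κ-LOGNORMAL DISTRIBUTION

### A. Number and Location of the Modes

As in [1], define the *characteristic polynomial*
$$
p_1(z)\triangleq z^6-az^5+bz^4-2az^3+cz^2-az-1, \tag{2}
$$
with
$$
a=2\mu\kappa,\qquad b=1-4\kappa\sigma^2(\kappa-1),\qquad c=4\kappa\sigma^2(\kappa+1)-1.
$$
Let $R$ be the number of its positive roots. For $\kappa>1$, set $x_+\triangleq[(\kappa+1)/(\kappa-1)]^{1/(2\kappa)}$.

**Theorem 1 (Number and location of the modes).** For $\kappa=0$, the only mode is $\exp(\mu-\sigma^2)$. For $\kappa>0$, the following statements hold.

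1. The stationary points are exactly the numbers $z_r^{1/\kappa}$, where $z_r$ is a positive root of $p_1$. Moreover, $R\in\{1,3\}$. In particular, $R=5$ is impossible.
2. If $p_1$ has three distinct positive roots, there are exactly two modes, namely the smallest and the largest stationary point. In all other cases, including $R=1$, exactly one positive root has odd multiplicity, and it gives the only mode.
3. The modes are located as follows.
   - If $\kappa\le1$, all modes lie in $(0,\mu_{0.5})$.
   - If $\kappa>1$ and $\mu_{0.5}<x_+$, all modes lie in $(0,\mu_{0.5})\cup(x_+,\infty)$. The first interval always contains a mode. For fixed $\mu$ and $\kappa$, so does the second when $\sigma$ is large enough.
   - If $\kappa>1$ and $\mu_{0.5}>x_+$, all modes lie in $(0,x_+)\cup(\mu_{0.5},\infty)$. The second interval always contains a mode.
4. If at most one of $a,b,c$ is non-zero, or more generally if $a\le0$ and $b,c\ge0$, then $R=1$. Unimodality does not imply that at most one of $a,b,c$ is non-zero.

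Thus the PDF is always unimodal or bimodal, and both cases occur.

*Proof:* See Appendix A. ∎

**Remark 1 (On multiple roots).** Theorem 1 of [1] assigns two modes to the case $R=3$ under the assumption that the stationary points are strictly ordered. This assumption is needed. For $\mu=\sigma=\kappa=1$,
$$
p_1(z)=(z-1)^2(z^4-4z-1),
$$
so $R=3$ although there is only one mode. Statement 2 covers these boundary cases as well.

**Remark 2 (On the converse in Statement 4).** According to [1], the converse generally fails unless $\mu=0$, $\kappa=0$, or $\sigma^2=1/[4\kappa(\kappa\mp1)]$. For $\kappa>0$, these conditions amount to $abc=0$. If none of them holds, all three coefficients are non-zero, so every unimodal PDF with such parameters violates the converse. The conditions are thus necessary. They should not be read as sufficient, since $(\mu,\sigma,\kappa)=(0,1,1)$ gives $(a,b,c)=(0,1,7)$ and $R=1$.

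### B. The Region of Bimodality

The next result is a by-product of the proof and is not needed for Theorem 1. For $\kappa>0$, let
$$
h(w)\triangleq\kappa(1-w^2)(\kappa+w-2\kappa w^2),\qquad \sigma_c\triangleq\Big[\max_{|w|\le1}h(w)\Big]^{-1/2}.
$$
The maximum is positive because $h(0)=\kappa^2$.

**Theorem 2 (Bimodality criterion).** Let $\kappa>0$. If $\sigma\le\sigma_c$, the PDF is unimodal for every $\mu$. If $\sigma>\sigma_c$, the quartic equation $\sigma^2h(w)=1$ has exactly two roots $w_1<w_2$ in $(-1,1)$. The PDF is then bimodal if and only if $\mu_2<\mu<\mu_1$, where
$$
\mu_i\triangleq\frac{w_i}{\kappa\sqrt{1-w_i^2}}+\sigma^2(1-\kappa w_i)\sqrt{1-w_i^2},\qquad i=1,2.
$$

*Proof:* See Appendix B. ∎

For example, $\kappa=0.8$ and $\sigma=3$ give $\mu_2\approx3.5$ and $\mu_1\approx10.3$. This agrees with the bimodality reported at $\mu=4$ in [1, Remark 2].

## IV. CONCLUSION

The mode theorem for the κ-lognormal distribution follows from one stationarity equation and the convexity of one elementary function. The count of stationary points is the same for all $\kappa>0$ and requires no enumeration of coefficient signs. It excludes the trimodal case left open in [1] and gives an exact criterion for bimodality. In particular, the mode predictor of [1] never has to compare more than two peaks.

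## APPENDIX A
## Proof of the Mode Theorem

For $\kappa=0$, the lognormal PDF satisfies $f_X'(x)/f_X(x)=(\mu-\sigma^2-\ln x)/(\sigma^2x)$, which gives the stated mode. From now on, let $\kappa>0$.

*a) The stationarity equation.* Since $\ln x=t/\kappa$, differentiating the logarithm of (1) gives
$$
\frac{d\ln f_X}{dt}=\frac{\cosh t}{\kappa\sigma^2}\,\big[\mu-M(t)\big],\qquad
M(t)\triangleq\frac{\sinh t}{\kappa}+\sigma^2\,\frac{1-\kappa w}{\cosh t}. \tag{3}
$$
Substituting $\sinh t=(z^2-1)/(2z)$ and $\cosh t=(z^2+1)/(2z)$, we obtain
$$
\begin{aligned}
2\kappa z(z^2+1)^2\,[M(t)-\mu]
&=(z^2-az-1)(z^2+1)^2+4\kappa\sigma^2z^2\big[\kappa+1-(\kappa-1)z^2\big]\\
&=p_1(z).
\end{aligned} \tag{4}
$$
Hence $f_X'(x)$ has the sign of $-p_1(x^\kappa)$. The stationary points correspond to the positive roots of $p_1$, and the modes to those roots at which $p_1$ passes from negative to positive values.

*b) Number of modes.* Using $dw/dt=1-w^2=1/\cosh^2t$, we find
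$$
M'(t)\cosh t=\frac{1}{\kappa(1-w^2)}+\sigma^2(2\kappa w^2-w-\kappa)\triangleq D(w). \tag{5}
$$
The function $D$ is strictly convex on $(-1,1)$, since
$$
D''(w)=\frac{2+6w^2}{\kappa(1-w^2)^3}+4\kappa\sigma^2>0.
$$
By Rolle's theorem with multiplicities, $D$ has at most two zeros. The same then holds for $M'$, so $M-\mu$ has at most three zeros. By (4), $R\le3$. Since $p_1(0)=-1$ and $p_1(z)\to+\infty$ as $z\to\infty$, the number $R$ is odd. This proves Statement 1.

If there are three distinct positive roots, they are simple, and the successive signs of $p_1$ are $-,+,-,+$. The first and third roots then give the modes. Otherwise the positive roots consist of one simple root, or one triple root, or one simple and one double root. In each case $p_1$ changes sign exactly once, from negative to positive. This proves Statement 2.

*c) Location of the modes.* By (3), every stationary point satisfies
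$$
\ln_\kappa(x)-\mu=\frac{\sigma^2(\kappa w-1)}{\cosh t},\qquad\text{where}\quad \kappa w-1=\frac{(\kappa-1)x^{2\kappa}-(\kappa+1)}{x^{2\kappa}+1}.
$$
The quantity $\ln_\kappa(x)-\mu$ has the sign of $x-\mu_{0.5}$. The factor $\kappa w-1$ is negative for $\kappa\le1$ and has the sign of $x-x_+$ for $\kappa>1$. Equality of these signs gives the three inclusions in Statement 3.

For the existence claims, let $\kappa>1$. At the median, $M-\mu=\sigma^2(1-\kappa w)/\cosh t$, so $p_1$ has there the sign of $x_+-\mu_{0.5}$. Recall that $p_1$ is negative at zero and positive for large $z$. Thus there is a mode below the median if $\mu_{0.5}<x_+$, and one above it if $\mu_{0.5}>x_+$. At any fixed $x_0>x_+$, the coefficient of $\sigma^2$ in $M$ is negative. For large $\sigma$ we therefore have $p_1(x_0^\kappa)<0$, which forces a mode beyond $x_0$. This proves Statement 3.

*d) The coefficient condition.* If $a\le0$ and $b,c\ge0$, then $p_1'>0$ on $(0,\infty)$ by (2), so $R=1$. Because $b+c=8\kappa\sigma^2>0$, these inequalities hold whenever at most one of $a,b,c$ is non-zero. They also hold for $(\mu,\sigma,\kappa)=(-1,1,1)$, where $(a,b,c)=(-2,1,7)$. This proves Statement 4. ∎

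## APPENDIX B
## Proof of the Bimodality Criterion

By Theorem 1 and (4), the PDF is bimodal exactly when $M(t)=\mu$ has three distinct solutions. Equation (5) can be written as
$$
D(w)=\frac{1-\sigma^2h(w)}{\kappa(1-w^2)}.
$$
If $\sigma\le\sigma_c$, then $D\ge0$ with finitely many zeros. Hence $M$ is strictly increasing and the PDF is unimodal.

If $\sigma>\sigma_c$, the strictly convex function $D$ takes a negative value and tends to $+\infty$ as $w\to\pm1$. It therefore has exactly two zeros $w_1<w_2$ and is negative precisely between them. By (3), $M(\operatorname{artanh}w_i)=\mu_i$, and $M(t)\to\pm\infty$ as $t\to\pm\infty$. So $M$ rises from $-\infty$ to $\mu_1$, falls to $\mu_2$, and then rises to $+\infty$. It takes the value $\mu$ at three distinct points if and only if $\mu_2<\mu<\mu_1$. ∎
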